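Claude

*Autonomous unpublished manuscript*

Ricerca operativa. — ***Entropic Solutions of Games; the Core, and the Rigidity of Smooth Separable Extremal Principles***

RIASSUNTO. — Si considerano, per almeno tre giocatori, principi estremali separabili, differenziabili e strettamente convessi, con perdite marginali continue e strettamente decrescenti nei valori delle coalizioni. (1) Nei giuochi convessi positivi le soluzioni entropiche non garantiscono alle coalizioni alcuna frazione positiva del loro valore, salvo che i pesi siano concentrati su una catena. (2) Un principio regolare che scelga un punto del nucleo di ogni tale giuoco impiega segmenti estremi di una fila, gli archi di un circolo, oppure tutte le coalizioni. (3) Nell'ultimo caso, da cinque giocatori in su, esso dà il valore di Shapley su tali giuochi. Il caso di quattro giocatori è risolto a parte.

SUMMARY. — For three or more players we consider separable, differentiable, strictly convex extremal principles whose marginal losses are continuous and strictly decreasing in the worths of the coalitions. (1) On positive convex games, entropic solutions guarantee coalitions no positive fraction of their worth, unless the weights are carried by a chain. (2) A regular principle which selects a core point of every such game uses end segments of a line, the arcs of a circle, or all coalitions. (3) In the last case, with five or more players, it gives the Shapley value on those games. The case of four players is solved separately.

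## 0. INTRODUCTION

In [1] Charnes and Cooper applied their duality theory for Kullback–Leibler estimation to cooperative games. Their solution modifies the convex nucleus of Charnes and Kortanek [2] by comparing the payoff and the worth of each coalition through their ratio. It is defined for every positive game and has an unconstrained analytic dual. They noted that the core can be imposed by further inequalities. Once this is done, however, games with an empty core have no solution.

We ask how far the principle can be improved without those inequalities. Can other weights, or another function in place of the entropy, bring the solution into the core? We require this only on convex games, and call a principle *stable* if it succeeds there.

One stable principle is known. Charnes, Golany, Keane and Rousseau [5] obtained the Shapley value [3], which lies in the core of a convex game [4], by weighted least squares. Their weights now underlie a widely used method of feature attribution [8]. Ruiz, Valenciano and Zarzuelo [6] treated all weights depending only on coalition size. The resulting values are linear and symmetric, so Shapley's axioms single out one stable member. Faigle and Grabisch [7] considered more general quadratic objectives, which again give linear values. Kera, Yamauchi and Nagarajan [9] use a smoothed maximum excess, whose minimizer approaches the least core as a temperature tends to zero. We know of no earlier classification that dispenses with both symmetry and the quadratic form.

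Here every coalition may have its own loss function. We assume that the loss is differentiable and strictly convex in the payoff, and that its derivative is continuous and strictly decreasing in the worth. The coalitions used must suffice to determine the allocation. For $n\ge3$ players we prove the following.

1. Unless its weights are carried by a chain, an entropic solution guarantees no positive fraction of a coalition's worth on convex games. With positive weights, as in [1], a pair that can earn almost everything may receive almost nothing.
2. Under a regularity condition, which the entropy satisfies, a stable principle uses one of three kinds of families of coalitions. In particular, if it has more than $n(n-1)$ terms, it has all $2^n-2$.
3. If all coalitions are used and $n\ge5$, a stable principle gives the Shapley value on every convex game. Symmetry and linearity are thus consequences of stability. For $n=4$ we find all stable principles that use every coalition. They involve an arbitrary increasing function and two parameters of asymmetry, so the bound five is sharp.

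## 1. ENTROPIC SOLUTIONS AND THE CORE

Let $N=\{1,\dots,n\}$, $n\ge3$. A *coalition* is a nonempty proper subset of $N$. We write $S+k$ and $S-k$ for adding and removing a player, and $x(S)=\sum_{i\in S}x_i$. As in [1], a *game* has $g(\varnothing)=0$ and $g(S)>0$ otherwise. It is *convex* if $g$ is supermodular. Its *core* consists of the $x$ with $x(N)=g(N)$ and $x(S)\ge g(S)$ for all $S$.

The *marginal vector* of an ordering of $N$ pays each player the amount by which he raises the worth of his predecessors. For a convex game every marginal vector lies in the core [4]. So does their mean, the Shapley value $\mathrm{Sh}(g)$.

Throughout, $\mathscr B$ is a family of coalitions whose indicator vectors $1_S$, together with $1_N$, span $\mathbb R^n$. For weights $w_S>0$ on $\mathscr B$, the entropic solution $\varphi(g)$ solves

$$
\min\sum_{S\in\mathscr B}w_S\,x(S)\ln\frac{x(S)}{e\,g(S)},\qquad x\ge0,\quad x(N)=g(N).\tag{1.1}
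$$

When $\mathscr B$ contains all coalitions this is problem (4.4) of [1], read with the sign of (4.1) there. Let $\rho$ be the infimum of $\varphi(g)(S)/g(S)$ over all convex games and all coalitions.

THEOREM 1. *If $\mathscr B$ is a chain, then $\rho=1$. Otherwise $\rho=0$.*

*Suppose further that $\mathscr B$ has two incomparable members whose union is not $N$. Then for each $\varepsilon>0$ there is a convex game with $g(N)=1$ in which a pair worth at least $1-\varepsilon$ receives at most $\varepsilon$.*

*Proof.* A spanning chain consists of the initial segments of an ordering. The marginal vector of that ordering minimizes every term of (1.1), so $\rho=1$.

Next let $S,T\in\mathscr B$, $i\in S-T$, $j\in T-S$ and $k\notin S\cup T$. Take $\varepsilon<1/2$ and a small $\eta>0$, and form the convex game

$$
g(R)=\eta\,|R-k|+\tfrac{\varepsilon}{2}\,1\{k\in R\}+\theta\,1\{i,j\in R\},
$$

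with $\theta$ chosen so that $g(N)=1$. Call $R$ poor if it omits $k$ and at least one of $i,j$. As $\eta\to0$ the objective equals

$$
\ln(1/\eta)\sum_{R\in\mathscr B\ \mathrm{poor}}w_R\,x(R)+O(1)
$$

uniformly in $x$. It stays bounded if $k$ receives everything. Since $S$ and $T$ are poor, $\varphi_i+\varphi_j\to0$, while $g(\{i,j\})\to1-\varepsilon/2$.

In the remaining case the complements of the members of $\mathscr B$ are pairwise nested or disjoint, and some two are disjoint. No member of $\mathscr B$ separates the players of a minimal complement, so by the spanning condition minimal complements are singletons. Hence $N-i,\ N-j\in\mathscr B$ for some $i\ne j$.

Fix a third player $l$. There cannot be two members meeting $\{i,j,l\}$ in $\{i\}$ and in $\{j\}$ respectively. We may therefore suppose that every member containing $i$ but not $l$ contains $j$.

Assume $\rho>0$. Take $g(R)=\eta|R|+1\{i,j\in R\}$ and $x=\varphi(g)$. Then $x>0$, and the numbers $y_R=w_R\ln(x(R)/g(R))$ are bounded below as $\eta\to0$. Optimality gives, for any players $u,v$,

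$$
\sum_{R\ni u,\ R\not\ni v}y_R=\sum_{R\ni v,\ R\not\ni u}y_R .
$$

For $(u,v)=(l,i)$ every $R$ on the right has $g(R)\ge1$, so the right side is bounded above. Thus $y_{N-i}$ is bounded above, and $x(N-i)=O(\eta)$. It follows that the right side is also bounded above for $(u,v)=(i,j)$, whence $x(N-j)=O(\eta)$. This contradicts $x(N)\ge1$. ∎

## 2. SEPARABLE PRINCIPLES AND THEIR BALANCE EQUATIONS

A *principle* assigns to each $S\in\mathscr B$ a loss $F_S(s,\gamma)$, for $s,\gamma>0$, such that

* **(A)** $F_S$ is differentiable and strictly convex in $s$;
* **(B)** its derivative $F_S'(s,\gamma)$ in $s$ is continuous and strictly decreasing in $\gamma$.

It is *regular* if $\partial F_S'/\partial\gamma$ exists and is negative wherever $\gamma=s$. At $s=0$ we give $F_S$ its limiting value, possibly $+\infty$. The solution $\varphi(g)$ is the unique minimizer in

$$
\min\sum_{S\in\mathscr B}F_S(x(S),g(S)),\qquad x\ge0,\quad x(N)=g(N).\tag{2.1}
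$$

The principle is *stable* if $\varphi(g)$ lies in the core of every convex game $g$.

For differentiable, strictly convex $\Psi_S$, this covers the excess losses $\Psi_S(s-\gamma)$, the ratio losses $\gamma\Psi_S(s/\gamma)$ and the Bregman losses $\Psi_S(s)-s\Psi_S'(\gamma)$. The entropic losses are regular ratio losses.

For numbers $y_S$ put $\Lambda_i(y)=\sum_{S\ni i}y_S$. Call $y$ *balanced on $C$* if $\Lambda_i(y)$ is the same for all $i\in C$, and *balanced* if this holds for $C=N$. No sign is imposed on $y$.

A feasible $x>0$ solves (2.1) iff the numbers $F_S'(x(S),g(S))$ are balanced. The additive game $g=x$ has core $\{x\}$, so stability implies that

$$
\bigl(F_S'(x(S),x(S))\bigr)_{S\in\mathscr B}\ \text{ is balanced for every }x>0.\tag{2.2}
$$

This condition is automatic if each loss is least at $s=\gamma$. Now put

$$
f_S(s,a)=F_S'(s,s-a)-F_S'(s,s),\qquad a<s,\quad S\in\mathscr B.
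$$

This function is continuous and strictly increasing in $a$, and vanishes at $a=0$. Put $f_S=0$ for $S\notin\mathscr B$. Under (2.2), a feasible $x>0$ equals $\varphi(g)$ iff

$$
\bigl(f_S(x(S),\,x(S)-g(S))\bigr)_S\ \text{ is balanced.}\tag{2.3}
$$

A *surplus* is a submodular function $a$ with $a(\varnothing)=a(N)=0$. It *splits* along a partition of $N$ if $a(C)=0$ for each block $C$ and $a(S)=\sum_Ca(S\cap C)$ for all $S$.

LEMMA 1. *Let the principle be stable and let $x>0$. Let $a$ be a surplus which splits along a partition, with $a(S)<x(S)$ for $S\ne\varnothing$. If $y_S=f_S(x(S),a(S))$ is balanced on each block, then $y$ is balanced and $a\ge0$.*

*Proof.* The game $g=x-a$ is convex. The worths of the blocks add up to $g(N)$, so its core lies in

$$
L=\{z\ge0:\ z(C)=g(C)\text{ for every block }C\}.
$$

By (2.2) and the hypothesis, $x$ minimizes the objective on $L$. Since $\varphi(g)\in L$, uniqueness gives $x=\varphi(g)$. Now use (2.3) and the core inequalities. ∎

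## 3. "MECE" FAMILIES OF COALITIONS

THEOREM 2. *If a regular principle is stable, then after renumbering the players $\mathscr B$ is one of the following:*

1. *the initial segments of the line $1,\dots,n$, either alone or together with all their complements;*
2. *all arcs of the circle $1,\dots,n$;*
3. *all coalitions.*

*Each of these families carries a stable regular principle.*

For $n\ge4$ the three cases are mutually exclusive and collectively exhaustive. The possible numbers of terms are $n-1$, $2(n-1)$, $n(n-1)$ and $2^n-2$.

*Proof.* (a) *Linearization.* Fix $x>0$, and let $w_S$ be the derivative of $f_S(x(S),\cdot)$ at $0$. It is positive on $\mathscr B$ and zero elsewhere. The form $\sum w_Sz(S)^2$ is positive definite on $V=\{z:z(N)=0\}$. Let $Q$ be the inverse of its operator on $V$, extended by zero on the constants.

Put $c_{kj}=-Q_{kj}=c_{jk}$ for $j\ne k$, and $c_k(T)=\sum_{j\in T}c_{kj}$. Then $c_k(N-k)=Q_{kk}>0$.

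Fix $k$ and a surplus $b$ with $b(S)=b(S-k)$ for all $S$. On $\{z\in V:z_k=0\}$ the functions

$$
\tau^{-2}\sum_S\int_0^{\tau(b(S)+z(S))}f_S(x(S),a)\,da
$$

converge, uniformly on bounded sets as $\tau\downarrow0$, to $\frac12\sum w_S(b(S)+z(S))^2$. Let $z^0$ minimize the limit on this subspace. The minimizers $z^\tau$ on a closed ball about $z^0$ tend to $z^0$, so they are eventually interior.

Lemma 1 then applies to the surplus $\tau(b+z^\tau)$, with blocks $\{k\}$ and $N-k$. Dividing by $\tau$ and passing to the limit, we find that the numbers $w_S(b(S)+z^0(S))$ are balanced. Hence $z^0=-Q\sum w_Sb(S)1_S$, and

$$
\sum_Sw_S\,b(S)\,(Q1_S)_k=0.\tag{3.1}
$$

The values $b(T)$, for $\varnothing\ne T\subsetneq N-k$, can vary over an open set, for instance near $|T|(n-1-|T|)$. The coefficient of each must vanish. Thus, whenever $N-k$ is divided into nonempty parts $T$ and $T'$,

$$
w_T\,c_k(T)=w_{T+k}\,c_k(T').\tag{3.2}
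$$

This is the detailed balance equation of the voter model [10] away from its absorbing states, although we do not yet know that $c\ge0$. Since $c_k(T)+c_k(T')>0$, it yields the following rule.

**(R)** *Let $S\in\mathscr B$ and let $S\triangle\{k\}$ be a coalition. Let $O$ be whichever of $S$ and $N-S$ omits $k$. Then $c_k(O)\ge0$, and $S\triangle\{k\}\in\mathscr B$ iff $c_k(O)>0$.*

Join $j$ and $k$ when $c_{jk}\ne0$. The resulting graph $G$ is connected, because the kernel of $Q$ consists of the constants.

(b) *The $c_{jk}$ are nonnegative.* For $S\in\mathscr B$ we have $\sum_{k\in S}c_k(N-S)=1_S^TQ1_S>0$. By (R) we can therefore remove players one at a time until we reach a singleton in $\mathscr B$. If $\{j\}\in\mathscr B$, then (R) gives $c_{kj}\ge0$ for all $k$.

Suppose first that every such $j$ has at least two neighbours. For any neighbour $k$, (R) gives $\{j,k\}\in\mathscr B$ and then $\{k\}\in\mathscr B$. So all singletons belong to $\mathscr B$, and $c\ge0$.

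Suppose instead that $\{1\}\in\mathscr B$ and that $1$ has a single neighbour. Assume inductively that $S_i=\{1,\dots,i\}\in\mathscr B$, where $i\le n-2$. Assume also that the only edges meeting $S_{i-1}$ are those of the path $1,\dots,i$, and that $c>0$ on them.

By (R), $c_{ki}\ge0$ for $k\notin S_i$. Some such $k$ is a neighbour of $i$, and then $S_i+k\in\mathscr B$. If $i$ had a second neighbour outside $S_i$, we would have $i\ge2$, and (R) would let us remove $i,i-1,\dots,1$ in turn from $S_i+k$. Then $\{k\}$ and $\{1,k\}$ would both lie in $\mathscr B$. By (R) this forces $c_{1k}>0$, which is false. So $k$ is unique, and we name it $i+1$.

In this case $G$ is a path, $c>0$ on its edges, and $\mathscr B$ contains all initial segments.

In both cases (R) now says that $k$ may change sides iff it has a neighbour on the other side.

(c) *Members of $\mathscr B$ and their complements are connected in $G$.* Let $S$ be a smallest disconnected member. Each of its components has a player with a neighbour outside $S$. If that component had another player, removing the first would give a smaller disconnected member. So $S$ contains no edge. For $k\in S$ we then have $S-k\in\mathscr B$, and (R) applied to $S-k$ gives $S\notin\mathscr B$, a contradiction. The rule is unchanged by taking complements, so complements are connected too.

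If $G$ is a path, $\mathscr B$ therefore contains only initial and final segments. By (R), one final segment brings in all of them. This is case 1.

(d) *Circles and complete graphs.* Otherwise $\mathscr B$ contains all singletons, and by (R) and (c) it consists exactly of the connected coalitions. The complement of a connected coalition is thus connected. Consequently $G$ has no cut vertex, and deleting any two nonadjacent vertices disconnects it.

If $G$ is complete we have case 3. If not, delete nonadjacent vertices $u,v$. Each remaining component is adjacent to both. Shortest paths from $u$ to $v$ through two of these components form an induced cycle $Z$ of length at least four.

Suppose that $K=N-Z$ is nonempty. It is then connected. If $K$ has two nonadjacent neighbours on $Z$, delete the two vertices of $Z$ adjacent to one of them. Otherwise delete a vertex of $Z$ with no neighbour in $K$, together with a vertex of $K$ farthest from $Z$. Either way we have deleted two nonadjacent vertices and left a connected graph, which is impossible. Hence $G=Z$, and this is case 2.

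(e) *Existence.* Take the losses $\frac12(s-\gamma)^2$. For each convex $g$ we need a core point $x$ such that $u=x-g$, restricted to $\mathscr B$, is balanced.

For a chain take its marginal vector. For a chain with its complements take the mean of the two opposite marginal vectors, which gives $u(S)=u(N-S)$ on $\mathscr B$.

For the circle take the mean over the $2n$ orderings that run round it in either direction. The marginal contributions of player $k$ to $u$ in these orderings sum to zero. They also sum to $2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1}$, where $\Lambda$ is computed from $u$ on the arcs. So $\Lambda$ is constant. ∎

COROLLARY 2. *A regular principle with ratio losses can be stable only if $\mathscr B$ is a chain.*

*Proof.* Here $w_S=\Psi_S''(1)/x(S)$. Every other family in Theorem 2 contains $T$, $T+k$, $T'$ and $T'+k$ for $T=\{1\}$, $k=2$. Applying (3.2) to $T$ and to $T'$ gives $w_Tw_{T'}=w_{T+k}w_{T'+k}$ for every $x>0$. But only the right side varies with $x_k$. ∎

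## 4. PRINCIPLES WHICH USE ALL COALITIONS

In this section $n\ge4$ and $\mathscr B$ contains all coalitions. Regularity is not assumed. For $n\ge5$ the *standard weights* are those of [5],

$$
w_S=\binom{n-2}{|S|-1}^{-1}.\tag{4.1}
$$

For $n=4$ they are $w_S=1$ when $|S|$ is odd, and

$$
w_{12}=w_{34}=\frac p{1-p},\qquad w_{13}=w_{24}=\frac q{1-q},\qquad w_{14}=w_{23}=\frac r{1-r},\tag{4.2}
$$

for any $p,q,r>0$ with $p+q+r=1$. In both cases singletons have weight $1$ and $w_S=w_{N-S}$.

LEMMA 2. *Let all $w_S>0$. Let the numbers $p_{kj}$ satisfy $\sum_{j\ne k}p_{kj}=1$, and write $p_k(T)=\sum_{j\in T}p_{kj}$. Suppose that*

$$
w_T\,p_k(T)=w_{T+k}\,p_k(T')\tag{4.3}
$$

*whenever $N-k$ is divided into nonempty parts $T,T'$. Then $w$ is a multiple of standard weights. Conversely, standard weights satisfy (4.3) for some such numbers $p_{kj}>0$.*

*Proof.* First, $p_{kj}=w_{\{j,k\}}/(w_{\{j\}}+w_{\{j,k\}})>0$. Divide $N-i-j$ into nonempty parts $S,T$. As in Kolmogorov's test for reversibility, compute $w_{S+i+j}/w_S$ by adding $i$ and $j$ in either order. This gives

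$$
\frac{p_i(S+j)\,p_i(T+j)}{p_i(S)\,p_i(T)}=\frac{p_j(S+i)\,p_j(T+i)}{p_j(S)\,p_j(T)}.
$$

The left numerator equals $p_i(S)p_i(T)+p_{ij}$, and similarly on the right. Hence

$$
p_{ji}\,p_i(S)p_i(T)=p_{ij}\,p_j(S)p_j(T),
$$

and this remains true if $S$ or $T$ is empty. Add the cases $S=\{k\}$ and $S=\{l\}$, and subtract the case $S=\{k,l\}$. For distinct $i,j,k,l$ we obtain

$$
p_{ji}\,p_{ik}\,p_{il}=p_{ij}\,p_{jk}\,p_{jl}.\tag{4.4}
$$

Let $n\ge5$ and fix $i,j$. There are at least three ratios $p_{ik}/p_{jk}$, and any two have product $p_{ij}/p_{ji}$. So they have a common value $\sigma$, and $p_{ij}=\sigma^2p_{ji}$. Summing gives $1=\sigma(1-p_{ji})+\sigma^2p_{ji}$, whence $\sigma=1$. Thus $p_{ik}=p_{jk}$ and $p_{ij}=p_{ji}$ throughout, and every $p_{ij}$ equals $1/(n-1)$.

Let $n=4$, and put $P_i=\prod_{j\ne i}p_{ij}$ and $t_{ij}=p_{ij}/\sqrt{P_i}$. Then (4.4) says that $t_{ij}=t_{ji}$. For fixed $i$, the sum and the product of the three $t_{ij}$ both equal $P_i^{-1/2}$. The three acute angles $\arctan t_{ij}$ therefore add up to $\pi$. Adding these equations for $i=1,2$ and subtracting those for $i=3,4$ gives $t_{12}=t_{34}$, and likewise for the other complementary pairs. So $p_{ij}$ is symmetric and is equal on complementary pairs. Call its three values $p,q,r$.

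In both cases (4.3) determines $w$ up to a factor, and substitution shows that (4.1) or (4.2) satisfies it. ∎

LEMMA 3. *Let the principle be stable. Fix $x>0$, put $\ell=\min x_i$, and write $f_S(a)$ for $f_S(x(S),a)$. Then there are standard weights with $f_S=w_Sf_{\{1\}}$ on $[0,\ell)$ for every coalition $S$.*

*Proof.* Fix $k$ and put $M=N-k$. Let $T$ range over the nonempty proper subsets of $M$. Put $h_T=f_T+f_{T+k}$ on $(-\ell,\ell)$, and $\psi_T=f_{T+k}\circ h_T^{-1}$. Let $Y$ be the linear space of vectors $(y_T)$ balanced on $M$, and let $\lambda(y)$ be the common value of their $\Lambda_i(y)$.

A *test* is a function $a$ on the subsets of $M$ such that:

* $a(\varnothing)=a(M)=0$ and $|a|<\ell$;
* the submodular inequality holds strictly for incomparable sets;
* the vector $y_T=h_T(a(T))$ lies in $Y$.

The vectors $y$ arising from tests form a relatively open set $U\subset Y$. Extend a test by $a(S)=a(S-k)$, and apply Lemma 1 with blocks $M$ and $\{k\}$. We find

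$$
y\ge0\quad\text{and}\quad\sum_T\psi_T(y_T)=\lambda(y)\qquad\text{for all }y\in U.\tag{4.5}
$$

For each $T$ there are two zero-one vectors $u,v\in Y$ whose supports have only $T$ in common. Let $u$ mark $T$ and $M-T$. If $|M-T|\ge2$, let $v$ mark $T$ and the singletons of $M-T$. Otherwise let $v$ mark all the sets $M-j$.

Moving from $y\in U$ along $-u$ shows that $y_T>0$. The mixed difference of (4.5) along $u$ and $v$ gives, for small $\sigma,\tau$,

$$
\psi_T(y_T+\sigma+\tau)-\psi_T(y_T+\sigma)-\psi_T(y_T+\tau)+\psi_T(y_T)=0.
$$

This is Cauchy's equation for a continuous function. So *$\psi_T$ is affine near $y_T$ whenever $y\in U$.*

We next produce small tests. Put $b(T)=|T|\,|M-T|$, and minimize

$$
\sum_T\int_0^{\tau b(T)+z(T)}h_T(a)\,da
$$

over a small closed ball about $0$ in $\{z\in\mathbb R^M:z(M)=0\}$. The minimizer $z^\tau$ is unique, hence continuous in $\tau$, and it is $0$ at $\tau=0$. For small $\tau>0$ it is interior, so $\tau b+z^\tau$ is a test.

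The corresponding $y_T$ are positive, continuous in $\tau$, and tend to $0$. Thus $\psi_T$ is locally affine on an interval $(0,\varepsilon)$. Since $\psi_T(0)=0$, we have $\psi_T(y)=\theta_Ty$ there, with $0<\theta_T<1$.

By (4.5), $\sum\theta_Ty_T=\lambda(y)$ on a nonempty open subset of $Y$, and hence on all of $Y$. Put $p_{kj}=\theta_{\{j\}}$. The partition of $M$ into singletons gives $p_k(M)=1$. The partition into $T$ and singletons gives $\theta_T=p_k(T)$. Therefore

$$
f_T\,p_k(T)=f_{T+k}\,p_k(M-T)
$$

on some interval $[0,\delta]$. This holds for all $k$ and $T$, so the $f_S$ are proportional on a common such interval. By Lemma 2 the factors are standard weights.

Finally, suppose the conclusion holds on $[0,\delta]$, where $0<\delta<\ell$. Given $k$ and $T$, form the complete graph on $M$. Give weight $1$ to the edges between $T$ and $M-T$, and a small positive weight to the others. Let $a$ be its cut function, scaled so that $a(T)=\delta$.

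This function is strictly submodular on incomparable sets, and $0\le a\le\delta$. The numbers

$$
h_R(a(R))=(w_R+w_{R+k})\,f_{\{1\}}(a(R))
$$

are unchanged when $R$ is replaced by $M-R$, so they are balanced on $M$. Thus $a$ is a test, and $\psi_T$ is affine near $h_T(\delta)$. As $k$ and $T$ were arbitrary, the conclusion extends beyond $\delta$. By continuity it holds on all of $[0,\ell)$. ∎

THEOREM 3. *Let $n\ge4$. A principle which uses all coalitions is stable iff (2.2) holds and*

$$
f_S(s,a)=w_S\,f(a)\qquad\text{for all }S\text{ and }0\le a<s,\tag{4.6}
$$

*where $w$ is standard, $f$ is continuous and strictly increasing with $f(0)=0$, and, if $n\ge5$, $f$ is linear.*

*Proof.* Assume first that the principle is stable.

(a) *Independence of $x$.* Lemma 3 gives $f_{\{1\}}(x_1,a)=f_{\{2\}}(x_2,a)$ whenever all $x_i>a\ge0$. The common value therefore depends on $a$ alone; call it $f(a)$. For $n=4$, the weight $w_{12}=w_{34}$ depends only on $x_1+x_2$, and also only on $x_3+x_4$. So it is constant, as are the other weights. Taking all $x_i=s/|S|$ proves (4.6) for $a<s/|S|$.

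(b) *The full range.* We use induction on $|S|$, the case $|S|=1$ being done. Fix $S$ with $|S|\ge2$, and $0<\delta<s$. Choose distinct $i,k\in S$ and $j\notin S$. Take $x>0$ with $x(S)=s$, $x_i=\delta$, and $x_l=2n\delta$ for $l\notin S$.

For $0<\alpha<\delta$ and $0<\beta<2\delta$, let $a(R)=\alpha$ if $R$ contains $i$ but not $j$, let $a(R)=\beta$ if $R$ contains $j$ but not $i$, and let $a(R)=0$ otherwise. This surplus splits along $\{i,j\}$ and the remaining singletons. Formula (4.6) is already known at $(x(R),a(R))$ for every $R\ne S$: by induction if $R\subset S$, and by (a) otherwise.

Put $d(\alpha)=f_S(s,\alpha)-w_Sf(\alpha)$. Let $W$ be the total weight of the coalitions containing $i$ but not $j$, and let $W_1<W$ be the weight of those among them which contain $k$. Since $w_R=w_{N-R}$,

$$
\Lambda_i=Wf(\alpha)+d(\alpha),\qquad \Lambda_j=Wf(\beta),
$$

$$
\Lambda_k=W_1f(\alpha)+(W-W_1)f(\beta)+d(\alpha).
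$$

If $d(\alpha_0)=0$ and $\alpha$ is near $\alpha_0$, some $\beta$ near $\alpha_0$ makes $\Lambda_i=\Lambda_j$. Lemma 1 then gives $\Lambda_k=\Lambda_i$. Hence $f(\beta)=f(\alpha)$ and $d(\alpha)=0$. The zero set of $d$ in $(0,\delta)$ is thus open and closed, and it is nonempty by (a). This proves (4.6).

(c) *Linearity for $n\ge5$.* Put $C=\{3,\dots,n\}$ and $m=n-2\ge3$. For $\beta>0$ take the concave sequence

$$
b_0=b_m=0,\qquad b_1=\beta,\qquad b_2=\dots=b_{m-1}=2\beta.
$$

For $\alpha\ge0$ the surplus

$$
a(S)=\alpha\,1\{|S\cap\{1,2\}|=1\}+b_{|S\cap C|}
$$

splits along $\{1,2\}$ and $C$. By symmetry the numbers $w_Sf(a(S))$ are balanced on each block. Lemma 1, with $x$ large, gives

$$
\sum_Sw_Sf(a(S))\Bigl(\frac{|S\cap\{1,2\}|}2-\frac{|S\cap C|}m\Bigr)=0.
$$

Only the terms with $|S\cap\{1,2\}|=1$ involve $\alpha$. By (4.1) their sum is

$$
\sum_{t=0}^m\Bigl(1-\frac{2t}m\Bigr)f(\alpha+b_t)=\Bigl(1-\frac2m\Bigr)\bigl(f(\alpha+\beta)-f(\alpha+2\beta)\bigr),
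$$

which must be independent of $\alpha$. So $f(\alpha+\beta)-f(\beta)$ is unchanged when $\beta$ is halved. Halving repeatedly gives $f(\alpha+\beta)=f(\alpha)+f(\beta)$. Being continuous, $f$ is linear.

(d) *Sufficiency for $n\ge5$.* For any set function $u$ with $u(\varnothing)=0$, Shapley's formula gives

$$
\mathrm{Sh}_i(u)-\mathrm{Sh}_j(u)=\frac1{n-1}\sum_{T\subseteq N-i-j}\binom{n-2}{|T|}^{-1}\bigl(u(T+i)-u(T+j)\bigr).
$$

Let $x$ be a core point of any game $g$, and put $u=x-g$. By (2.3) and (4.6), $x=\varphi(g)$ iff the numbers $w_Su(S)$ are balanced. By the formula, this holds iff $\mathrm{Sh}(u)=x-\mathrm{Sh}(g)$ is constant, and therefore zero. Thus

$$
\text{a core point of }g\text{ equals }\varphi(g)\text{ iff it equals }\mathrm{Sh}(g).\tag{4.7}
$$

For convex $g$ take $x=\mathrm{Sh}(g)$.

(e) *Sufficiency for $n=4$.* Extend $f$ as an odd function. For convex $g$, let $x$ minimize the coercive function $\sum_Sw_S\int_0^{x(S)-g(S)}f$ on $x(N)=g(N)$. Put $a=x-g$ and $u_S=f(a(S))$. The numbers $w_Su_S$ are balanced. It suffices to prove $a\ge0$, for then (2.3) and (4.6) give $x=\varphi(g)$.

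By (4.3), for each $k$,

$$
0=\Lambda_k-\sum_{j\ne k}p_{kj}\Lambda_j=u_{\{k\}}-u_{N-k}+\sum_{\varnothing\ne T\subsetneq N-k}w_T\,p_k(T)\,(u_{T+k}-u_T).\tag{4.8}
$$

This is a positive combination of all the increments $u_{T+k}-u_T$, $T\subseteq N-k$. By submodularity they would all be negative if $a(\{k\})<0$, and all positive if $a(N-k)<0$. Both are impossible. Also

$$
\begin{aligned}
0&=\Lambda_1+\Lambda_2-\Lambda_3-\Lambda_4\\
&=(u_{123}-u_3)+(u_{124}-u_4)+(u_1-u_{134})+(u_2-u_{234})+2w_{12}(u_{12}-u_{34}).
\end{aligned}
$$

If $a(\{1,2\})<0$, submodularity would make every bracket negative. The other pairs are treated in the same way. ∎

COROLLARY 3. *Let $n\ge5$, and let a stable principle use all coalitions. For every game, $\varphi(g)$ lies in the core iff $\mathrm{Sh}(g)$ does, and then the two coincide. In particular they coincide on all convex games. For $n\ge5$, no principle which uses all coalitions selects a point of every nonempty core.*

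*Proof.* The first assertions follow from (4.7). For the last, such a principle would be stable. Take $g(S)=|S|+1\{1\in S,\ |S|\ge2\}$. Its core is the single point $(2,1,\dots,1)$, whereas $\mathrm{Sh}_2(g)>1$. ∎

The bound five is sharp. For $n=4$ take the losses $\frac12w_S(s-\gamma)^2$ with weights (4.2). By (4.8), on convex games $\varphi_k$ is an average of the marginal contributions of $k$, in which the contribution to $\{j\}$ has coefficient $p_{kj}/4$. This differs from the Shapley value unless $p=q=r=1/3$.

## 5. SCOPE OF THE HYPOTHESES

Condition (A) expresses the feature of [1] that we wished to retain. By Legendre duality it holds whenever the conjugate of each loss is finite, differentiable and strictly convex, with a derivative taking every positive value. The exponential terms in the dual of [1] are of this kind.

Theorem 3 also covers the losses $e^{(\gamma-s)/\eta}$, that is, the log-sum-exp smoothing of the maximum excess over all coalitions (compare [9]). For $n\ge5$ and any fixed temperature $\eta>0$, this solution lies outside the core of some convex game.

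Differentiability cannot be omitted. Give every coalition the strictly convex loss

$$
|s-\gamma|+\varepsilon\sqrt{1+(s-\gamma)^2}.
$$

The sum $\sum_S(x(S)-g(S))$ is constant on the feasible set. Up to a constant, the objective is therefore $2\sum_S(g(S)-x(S))_+$ plus a function with Lipschitz constant $O_n(\varepsilon)$. By Hoffman's error bound [11], a feasible $x$ lies within distance $C_n\sum_S(g(S)-x(S))_+$ of the core whenever the core is nonempty, with $C_n$ depending only on $n$. For small $\varepsilon$, moving from any other point to the nearest core point lowers the objective. This loss thus selects a point of every nonempty core.

For the line and the circle, Theorem 2 identifies the families and exhibits stable losses on them. We have not classified all stable losses on those two families.
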